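\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tikz}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\DeclareMathOperator{\hull}{hull}
\DeclareMathOperator{\centroid}{centroid}
\DeclareMathOperator{\vol}{vol}
\newcommand{\IR}{\mathbb{R}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{A Short Safeness Proof for the Centroid Algorithm\\ in Dynamic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the Centroid algorithm for asymptotic consensus in $\IR^d$, in which each agent repeatedly moves to the centroid of the convex hull of the positions it receives. Charron-Bost, F\"ugger, and Nowak proved that this algorithm is $1/(d+1)$-safe, using a symmetrization and the Brunn--Minkowski inequality. The geometric content of their theorem is the classical inequality of Minkowski and Radon.

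We obtain the theorem, with its sharp constant and for hulls of every dimension, by integrating one coordinate over the two sides of the inclusion $K+hv\subseteq(1+h)K$, where $K$ is the hull, $v\in K$, and $h>0$. The hull is never sliced, dissected, or symmetrized, and no centroid of a special body is computed.

For completeness, we also derive the known convergence guarantees in nonsplit networks, in rooted networks (with amortization), and in bidirectional networks whose agents are infinitely often connected.
\end{abstract}

\section{Introduction}

In the asymptotic consensus problem, agents exchange their positions and have to converge to a single point in the convex hull of their initial positions. Robots that gather and individuals that adjust their opinions are typical examples. In both, positions may have several components, and who hears from whom may change from one round to the next.

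For such dynamic networks, Charron-Bost, F\"ugger, and Nowak~\cite{CBFN} proposed the \emph{Centroid algorithm}, which needs no common coordinate system. Their main theorem states that in dimension~$d$ the algorithm is $1/(d+1)$-\emph{safe}: in each component, the new position keeps a distance of at least a $1/(d+1)$ fraction of the received range from both ends of that range. A contraction rate of $d/(d+1)$ in nonsplit networks follows, and amortization~\cite{CBFN16} gives a convergence time linear in the number of agents in rooted networks. Algorithms with better rates in high dimension have been found since~\cite{FN18,AMS26}.

The proof in~\cite{CBFN} symmetrizes the convex hull, applies the Brunn--Minkowski inequality to its sections, deforms it into a pyramid attached to a box, and optimizes over these bodies. The inequality it establishes goes back to Minkowski and Radon; see~\cite[\S34]{BF34} and~\cite{Ham51}. Recent proofs~\cite{Che24,Fel26} avoid the symmetrization but keep the Brunn--Minkowski inequality. Shorter folklore proofs avoid both: they dissect the body into pyramids, integrate the volumes of its caps, or apply the divergence theorem.

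The purpose of this article is to give a proof that needs none of these tools. Let $K\subseteq\IR^d$ be a convex body with centroid~$c$. Put the origin at a point of~$K$ with smallest first component, and let $v\in K$. For $h>0$, convexity gives $K+hv\subseteq(1+h)K$. Integrating the first coordinate over both sets yields
\[
c_1+h\,v_1\le(1+h)^{d+1}c_1\,,
\]
and letting $h\to0$ gives $v_1\le(d+1)\,c_1$, which is the desired bound. The constant $d+1$ is the degree of homogeneity of the first moment $\int_K x_1\,dx$.

The idea of placing a homothetic copy of a convex body inside the body is old, and we take it from the cap argument; compare~\cite{PSZ89}. The simplification comes from measuring the first moment of that copy instead of its volume. We do not know an earlier source for this form of the proof, although with so classical an inequality we cannot rule one out. The statements themselves are not new.

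Section~\ref{sec:model} fixes the model, and Section~\ref{sec:safe} recalls how safeness leads to contraction. Section~\ref{sec:centroid} contains the safeness proof, which uses no earlier lemma, and compares it with previous proofs. Section~\ref{sec:bidir} treats bidirectional networks, and Section~\ref{sec:conclusion} concludes.

\section{The Model}\label{sec:model}

We use the model of~\cite{CBFN}, with $n\ge2$ agents and dimension $d\ge1$. In round $t\ge1$, each agent receives the messages of its in-neighbors in a directed \emph{communication graph} $G_t$ on $[n]=\{1,\dots,n\}$ and then updates its state. All communication graphs have a self-loop at every node. A \emph{network model} is a nonempty set of such graphs, from which each $G_t$ is picked arbitrarily.

A graph is \emph{rooted} if some node, a root, has a directed path to every node. It is \emph{nonsplit} if every two nodes share an in-neighbor. A network model is rooted, or nonsplit, if all its graphs are. The product $G\circ H$ contains the edge $(p,q)$ whenever, for some~$r$, the edge $(p,r)$ is in~$G$ and the edge $(r,q)$ is in~$H$.

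\subsection{Asymptotic Consensus}

Let $x_p(t)\in\IR^d$ be the position of agent~$p$ after round~$t$, with components $x_{p,i}(t)$. An execution \emph{achieves asymptotic consensus} if all positions converge to one point~$x^*$ in the convex hull of the initial positions. An algorithm \emph{solves} asymptotic consensus in a network model if all its executions in that model achieve it. We measure disagreement by
\[
\delta_i(t)=\max_{p}x_{p,i}(t)-\min_{p}x_{p,i}(t)
\qquad\text{and}\qquad
\delta(t)=\max_{i\in[d]}\delta_i(t)\,.
\]

\subsection{Convex Combination Algorithms and Safeness}

In a \emph{convex combination algorithm}, $x_p(t)$ always belongs to the convex hull $K_p(t)$ of the positions $x_q(t-1)$ of the in-neighbors~$q$ of~$p$ in~$G_t$. For $0<\alpha\le1/2$, such an algorithm is \emph{$\alpha$-safe} if for all $p$, $i$, and $t\ge1$,
\begin{equation}\label{eq:safe}
\alpha M+(1-\alpha)\,m\;\le\;x_{p,i}(t)\;\le\;(1-\alpha)M+\alpha\,m\,,
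\end{equation}
where $m$ and $M$ are the smallest and the largest $i^{\text{th}}$ component of these positions. Equivalently, $m$ and $M$ are the extrema of the $i^{\text{th}}$ coordinate on $K_p(t)$.

\subsection{Convergence Rate and Convergence Time}

The \emph{convergence rate} $\varrho$ is the supremum of $\limsup_{t\to\infty}\lVert x_p(t)-x^*\rVert_\infty^{1/t}$ over all agents and executions. The \emph{convergence time} $T(\varepsilon)$ of an execution is the first time from which on $\delta(t)\le\varepsilon$.\footnote{The definition in~\cite{CBFN} uses the relative tolerance $\delta_i(t)\le\varepsilon\,\delta_i(0)$, while the bounds there have the form that corresponds to an absolute tolerance. Inequality~\eqref{eq:decay} below covers both: for the relative version, replace $\delta(0)$ by~$1$.}

\section{From Safeness to Consensus}\label{sec:safe}

The facts in this section are known~\cite{CBFN15,CBFN16}. We include their proofs so that the convergence bounds are self-contained.

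\begin{lem}\label{lem:nested}
Suppose that in each round of an execution, all new positions lie in the convex hull of the previous ones, and that $\delta(t)\to0$. Then asymptotic consensus is achieved, and $\lVert x_p(t)-x^*\rVert_\infty\le\delta(t)$ for all $p$ and~$t$.
\end{lem}
\begin{proof}
The compact sets $\hull\{x_1(t),\dots,x_n(t)\}$ are nested, so they have a common point~$x^*$. The set at time~$t$ contains both $x_p(t)$ and~$x^*$, and its diameter in the maximum norm is~$\delta(t)$.
\end{proof}

\subsection{Nonsplit Network Models}

\begin{lem}[\cite{CBFN16}]\label{lem:contract}
If $G_t$ is nonsplit, then an $\alpha$-safe algorithm satisfies $\delta_i(t)\le(1-\alpha)\,\delta_i(t-1)$ for all~$i$.
\end{lem}
\begin{proof}
Let $a$ and $b$ be the smallest and the largest $i^{\text{th}}$ component of all positions at time $t-1$. Given two agents $p$ and~$q$, let $z$ be the $i^{\text{th}}$ component of a common in-neighbor at that time. By~\eqref{eq:safe}, we have $x_{p,i}(t)\le(1-\alpha)b+\alpha z$ and $x_{q,i}(t)\ge\alpha z+(1-\alpha)a$. Hence $x_{p,i}(t)-x_{q,i}(t)\le(1-\alpha)(b-a)$.
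\end{proof}

\subsection{Rooted Network Models}

\begin{prop}[\cite{CBFN15}]\label{prop:product}
If $G_1,\dots,G_{n-1}$ are rooted communication graphs, then $G_1\circ\dots\circ G_{n-1}$ is nonsplit.
\end{prop}
\begin{proof}
Given $p\ne q$, set $P_0=\{p\}$ and $Q_0=\{q\}$. For $1\le j\le n-1$, let $P_j$ and $Q_j$ be the sets of in-neighbors of $P_{j-1}$ and $Q_{j-1}$ in $G_{n-j}$. Both sequences are nondecreasing because of the self-loops, and they end with the sets of in-neighbors of $p$ and~$q$ in the product.

If $P_{j-1}$ and $Q_{j-1}$ are disjoint, then one of them misses a root of $G_{n-j}$. A path from that root enters this set, which therefore grows at step~$j$. So if $P_{n-1}$ and $Q_{n-1}$ were disjoint, they would together contain at least $2+(n-1)$ agents, which is impossible.
\end{proof}

\section{The Centroid Algorithm}\label{sec:centroid}

Let $K\subseteq\IR^d$ be a nonempty compact convex set, and let $k\le d$ be the dimension of its affine hull. Volumes and integrals refer to the $k$-dimensional Lebesgue measure on this affine hull, which is the unit point mass if $k=0$. Thus $0<\vol(K)<\infty$, and we set
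\[
\centroid(K)=\frac1{\vol(K)}\int_K x\,dx\,.
\]
The Centroid algorithm is defined by $x_p(t)=\centroid\big(K_p(t)\big)$. The following is the main theorem of~\cite{CBFN}, where it is Theorem~8. We prove it in Section~\ref{sec:proof}.

\begin{thm}\label{thm:main}
In every dimension $d\ge1$, the Centroid algorithm is a convex combination algorithm and is $\alpha$-safe with $\alpha=1/(d+1)$.
\end{thm}

The simplex spanned by the origin and the $d$ unit vectors shows that this constant cannot be improved.

Algorithm~\ref{algo} lets the agents gather positions for $L$ rounds before each move. For $L=1$ it is the Centroid algorithm. For $L=n-1$, which requires the agents to know~$n$, it is the \emph{Amortized Centroid algorithm} of~\cite{CBFN}.

\begin{algorithm}[ht]
\small
\begin{algorithmic}[1]
\STATE $x_p\gets x_p(0)$; $C_p\gets\{x_p\}$
\FOR{each round $t=1,2,\dots$}
  \STATE send $C_p$, and replace it by the union of the sets received in round $t$
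  \IF{$L$ divides $t$}
    \STATE $x_p\gets\centroid(\hull(C_p))$; $C_p\gets\{x_p\}$
  \ENDIF
\ENDFOR
\end{algorithmic}
\caption{Centroid algorithm with period $L$, for agent $p$}
\label{algo}
\end{algorithm}

Safeness yields the following bounds, which include those of~\cite[Theorem~9]{CBFN}.

\begin{thm}\label{thm:rates}
Suppose that the network model is nonsplit and $L=1$, or that it is rooted and $L=n-1$. Then Algorithm~\ref{algo} solves asymptotic consensus with
\[
\varrho\le1-\frac1{L(d+1)}
\qquad\text{and}\qquad
T(\varepsilon)\le L\left\lceil\log_{(d+1)/d}\frac{\delta(0)}{\varepsilon}\right\rceil
\quad\text{for }0<\varepsilon\le\delta(0)\,.
\]
\end{thm}
\begin{proof}
Divide the rounds into consecutive blocks of length~$L$. When $p$ moves at the end of a block, $C_p$ consists of the positions of its in-neighbors in the product of the block's communication graphs. The block thus acts as one round of the Centroid algorithm on this product, which is nonsplit by assumption or by Proposition~\ref{prop:product}. Theorem~\ref{thm:main} and Lemma~\ref{lem:contract} give
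\begin{equation}\label{eq:decay}
\delta_i(t)\le\Big(\frac d{d+1}\Big)^{\lfloor t/L\rfloor}\delta_i(0)
\end{equation}
for all $i$ and~$t$, and the bound on $T(\varepsilon)$ follows. By Lemma~\ref{lem:nested}, asymptotic consensus is achieved and $\varrho\le\big(1-\frac1{d+1}\big)^{1/L}$. This is at most $1-\frac1{L(d+1)}$ by Bernoulli's inequality.
\end{proof}

\subsection{Safeness Proof}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $K=K_p(t)$, let $k$ be its dimension, and let $c=\centroid(K)$. A linear inequality that holds on~$K$ also holds for the mean~$c$, so $c\in K$. It remains to prove the left inequality in~\eqref{eq:safe}, since the right one is the left one for~$-K$.

Fix a component~$i$, and move the origin to a point of~$K$ at which the $i^{\text{th}}$ coordinate is smallest. Then $m=0$, and the affine hull of~$K$ is a linear subspace. Choose $v\in K$ with $v_i=M$. For $h>0$ and $x\in K$, the point $(x+hv)/(1+h)$ is a convex combination of $x$ and~$v$. Hence
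\begin{equation}\label{eq:inclusion}
K+hv\;\subseteq\;(1+h)K\,;
\end{equation}
see Figure~\ref{fig}. The $i^{\text{th}}$ coordinate is nonnegative on the larger set, so
\begin{equation}\label{eq:key}
(c_i+hM)\vol(K)
\;=\;\int_{K+hv}x_i\,dx
\;\le\;\int_{(1+h)K}x_i\,dx
\;=\;(1+h)^{k+1}\,c_i\vol(K)\,.
\end{equation}
The equalities hold because the translation preserves volume and adds $hM$ to~$x_i$, while the dilation multiplies volume by $(1+h)^k$ and $x_i$ by $1+h$. Therefore
\[
M\;\le\;\frac{(1+h)^{k+1}-1}{h}\;c_i\,.
\]
Letting $h\to0$ gives $M\le(k+1)\,c_i\le(d+1)\,c_i$, as required.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1.1]
\draw[dashed] (0,-1.5) -- (0,1.5) node[above] {$x_i=0$};
\draw[thick] (0,0) -- (1.04,-1.3) -- (2.86,-1.17) -- (3.9,0.26) -- (1.56,1.43) -- cycle;
\draw[fill=black!15] (0.9,0.06) -- (1.7,-0.94) -- (3.1,-0.84) -- (3.9,0.26) -- (2.1,1.16) -- cycle;
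\fill (0,0) circle (1.5pt) node[left] {$0$};
\fill (3.9,0.26) circle (1.5pt) node[right] {$(1+h)v$};
\node at (2.35,0.05) {$K+hv$};
\node at (3.8,-1.25) {$(1+h)K$};
\end{tikzpicture}
\caption{The translate $K+hv$ lies in the dilate $(1+h)K$, which lies in the half-space $x_i\ge0$.}
\label{fig}
\end{figure}

\subsection{Comparison with Earlier Proofs}

Apart from convexity, the proof uses only that the integral of a nonnegative function grows with its domain, and how Lebesgue measure behaves under translation and dilation. We now list what the other proofs known to us require, keeping the notation above. The last three are folklore, and we do not attempt to name their first authors.

\begin{description}
\item[Sections.] The proofs in~\cite{CBFN}, \cite[Theorem~4.4]{Che24}, and~\cite[Lemma~6]{Fel26} express $c_i$ through the volumes of the sections $K\cap\{x_i=\xi\}$. They deduce from the Brunn--Minkowski inequality that the $(k-1)^{\text{th}}$ root of this volume is concave in~$\xi$, and then compare with a cone. The latter two also treat the case of equality, which is not part of Theorem~\ref{thm:main} and which we do not address.

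\item[Pyramids.] One dissects $K$ into pyramids or simplices with common apex~$v$, or uses polar coordinates centered at~$v$. This requires the dissection, or the polar integration formula, as well as the location of the centroid of a $k$-dimensional pyramid.

\item[Flux.] The vector field $x\mapsto x_i\,(x-v)$ has divergence $(k+1)x_i-M$ and nonnegative flux out of~$K$. This requires outer normals, surface measure, and the divergence theorem on a domain with corners. Inequality~\eqref{eq:key} can be read as a finite-difference version in which the boundary plays no role.

\item[Caps.] This argument is the closest to ours. For $0<s\le1$, the cap $K\cap\{x_i\ge(1-s)M\}$ contains the copy $sK+(1-s)v$, so its volume is at least $s^k\vol(K)$. This estimate is familiar from convex optimization; see, e.g.,~\cite{PSZ89}. One then uses Fubini's theorem to write $c_i$ as an integral of cap volumes, inserts the estimate, and evaluates $\int_0^1s^k\,ds$.
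\end{description}

Inclusion~\eqref{eq:inclusion} is a rescaling of $sK+(1-s)v\subseteq K$ with $s=1/(1+h)$, so our proof and the cap argument start from the same copy of~$K$. But the centroid of this copy is already known in terms of~$c$. Comparing first moments therefore gives an inequality for~$c_i$ directly, and the caps, Fubini's theorem, and the integral over~$s$ all drop out.

\section{Centroid with Disconnectivity}\label{sec:bidir}

The remaining guarantee for the Centroid algorithm is~\cite[Theorem~14]{CBFN}, which is derived there from Moreau's theorem on products of stochastic matrices~\cite{Mor05}. The standard growing-set argument for that theorem (see also~\cite{BHOT05}) can be applied to~\eqref{eq:safe} directly. Call the agents \emph{infinitely often connected} if the edges that occur in infinitely many~$G_t$ form a strongly connected graph.

\begin{thm}
Let $0<\alpha\le1/2$. An $\alpha$-safe convex combination algorithm, and in particular the Centroid algorithm, achieves asymptotic consensus in every execution in which all communication graphs are bidirectional and the agents are infinitely often connected.
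\end{thm}
\begin{proof}
Fix a component~$i$ and a time~$t_0$, and call $x_{p,i}$ the value of~$p$. After a translation, the values at time~$t_0$ have minimum~$0$ and maximum $D=\delta_i(t_0)$. All later values lie in $[0,D]$. We show that for each $j\in[n]$ there is a time $t\ge t_0$ at which some set~$S$ of $j$ agents has all its values at least $\alpha^{j-1}D$.

This is clear for $j=1$. Given $S$ and~$t$ for some $j<n$, consider the first round after~$t$ with an edge between $S$ and its complement. Before this round, the agents of~$S$ hear only from each other, so their values remain at least $\alpha^{j-1}D$. In this round, some $q\notin S$ has an in-neighbor in~$S$ by bidirectionality, and every agent of~$S$ has one by its self-loop. By~\eqref{eq:safe}, the new values in $S\cup\{q\}$ are all at least $\alpha^jD$.

For $j=n$ we obtain a time $t\ge t_0$ with $\delta_i(t)\le(1-\alpha^{n-1})\,\delta_i(t_0)$. Since $t_0$ is arbitrary and $\delta_i$ is nonincreasing, $\delta_i(t)\to0$. Lemma~\ref{lem:nested} completes the proof.
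\end{proof}

\section{Conclusion}\label{sec:conclusion}

We proved that the Centroid algorithm is $1/(d+1)$-safe by comparing the first moments of a translate and a dilate of the received convex hull. The argument treats full-dimensional and degenerate hulls alike, and gives the margin $1/(k+1)$ for a hull of dimension~$k$. Together with the standard contraction arguments, it yields the convergence guarantees of~\cite{CBFN} for this algorithm from basic properties of the integral.

\end{document}
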